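# Bounded Relative Error on Convex Events and the Rigidity of Quadratic Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a density that is continuous and positive on an open convex subset of $\mathbb R^d$. We ask which exponential families of tilts of $f$ have bounded relative error for all convex events. At least $d(d+3)/2$ parameters are required. For $d\ge2$ a family with exactly this many is rigid: its sufficient statistic, assumed only measurable, consists almost everywhere of quadratic polynomials divided by one common positive quadratic. For log-concave $f$ one further parameter always suffices, and for $d\ge2$ we determine exactly when it is needed. It is needed for every multivariate normal density.

**Keywords:** rare event simulation, relative error, importance sampling, exponential family, log-concave density, Veronese map.

## 1 Introduction

Let $X$ be a random vector whose density $f$ is continuous and positive on an open convex set $\Omega\subset\mathbb R^d$ and vanishes elsewhere. To estimate a small probability $p(C)=\Pr(X\in C)$ by importance sampling (IS), fix a Borel statistic $T:\Omega\to\mathbb R^k$ and draw from

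$$f_\theta(x)=\frac{e^{\theta\cdot T(x)}f(x)}{m(\theta)},\qquad m(\theta)=\int_\Omega e^{\theta\cdot T}f<\infty. \tag{1}$$

The average of $n$ independent copies of $I(X\in C)f(X)/f_\theta(X)$ is unbiased for $p(C)$. Let $V$ be the linear span of $1,T_1,\dots,T_k$, and put $\ell=-\theta\cdot T$. The ratio of the standard deviation of the estimator to its mean, its relative error, is $n^{-1/2}\sqrt{R(C,\ell)-1}$, where

$$R(C,\ell)=\frac{\int_\Omega e^{-\ell}f\ \int_C e^{\ell}f}{\left(\int_C f\right)^2}. \tag{2}$$

We use (2) for all $\ell\in V$, allowing the value $\infty$. Adding a constant to $\ell$ does not change it.

For the events $\{X>t\}$ on the line, McLeish (2010) obtained bounded relative error from any increasing $T$ such that $-T$ is comparable, in the tail, to the survivor function. He also formulated the minimax problem of choosing one statistic for a whole class of events, and left it unsolved in general. His conditions leave great freedom in $T$, as one expects of a criterion that ignores constant factors. We ask whether this freedom survives when half-lines are replaced by the convex events of $\mathbb R^d$.

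For families of the least possible dimension it does not. We show that $k\ge d(d+3)/2$, and that when $d\geq2$ equality forces $T$ to be a projective transform of the sufficient statistic of the normal family. This solves McLeish's minimax problem for such statistics when $f$ is uniform. Combined with a new family of tilts, it also gives the exact number of parameters required by each log-concave density.

The limitations of normal proposals for normal rare events are well documented; see Example 3 of McLeish (2010) and Beh and Morio (2026). Li, Reimann, Schorlepp and Stadler (2026) and Wang, Katsevich and Tong (2026) overcome them with non-normal proposals fitted to the event. For events with a smooth boundary and a unique most likely point, they obtain bounded or vanishing relative error after a localization that holds with high probability. Our upper bound covers every convex event under every log-concave density, needs no localization, and stays inside one exponential family. Their results allow some non-convex events, and those of Wang et al. depend far more mildly on $d$. For lower bounds, the closest work we know is Rauh (2013), on the least dimension of an exponential family that approximates all distributions on a finite set in Kullback–Leibler divergence.

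The geometric part of our proof is a measurable counterpart of Segre's (1921) characterization of the Veronese surface by its plane curves. For related results under continuity or smoothness assumptions, see Kuiper and Pohl (1977), Timorin (2012) and Petrushchenko and Timorin (2016). The strategy of turning bounds up to constants into exact incidence relations goes back to Mostow (1973).

## 2 Convex Events, Quadratic Statistics and Bounded Relative Error

**Definition 1** (McLeish, 2010). The family (1) has *bounded relative error* for a class $\mathcal H$ of events of positive probability if
$$\sup_{C\in\mathcal H}\ \inf_{\ell\in V}R(C,\ell)<\infty.$$

**Notation.** $\mathcal P_j$ is the space of polynomials of degree at most $j$, and members of $\mathcal P_2$ are called quadratics. Put
$$k_d=d(d+3)/2=\dim\mathcal P_2-1,\qquad \mathcal P_2/Q=\{P/Q:P\in\mathcal P_2\}.$$
Lebesgue measure is $|\cdot|$. Convex bodies, including ellipsoids, are compact with non-empty interior. By John (1948), each bounded convex $C$ with $|C|>0$ admits a point $x_0$ and a Euclidean norm such that $r=\|x-x_0\|$ satisfies

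$$\{r<1\}\subset C\subset\{r\le d\}. \tag{3}$$

**Example 1. (Uniform distribution)** Let $\Omega$ be bounded and $f$ constant. Let $Q\in\mathcal P_2$ satisfy $0<a\le Q\le b$ on $\Omega$. The space $V=\mathcal P_2/Q$ contains the constants and defines a family with $k_d$ parameters. With $r$ as in (3),
$$R(C,r^2/Q)\le e^{d^2/a}\,b^{d/2}\,\Gamma(1+d/2),$$
so relative error is bounded for all convex events. The choice $Q=1$ gives the normal densities truncated to $\Omega$.

**Example 2. (Dimension one)** Let $d=1$ and let $F$ be the distribution function of $X$. Since $F(X)$ is uniform, Example 1 shows that $T=(F,F^2)$ has bounded relative error for all intervals. So does $(g(F),g(F)^2)$ for any bi-Lipschitz $g$. Thus $k_1=2$ parameters serve every $f$, and the statistic can involve an arbitrary function.

In higher dimensions, every family with $k_d$ parameters and bounded relative error has the algebraic form seen in Example 1.

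**Proposition 1 (rigidity).** *Suppose (1) has bounded relative error for the ellipsoids contained in $\Omega$. Then $k\ge k_d$. If $d\ge2$ and $k=k_d$, there is a quadratic $Q$, positive on $\Omega$, such that $V=\mathcal P_2/Q$ up to null sets.*

For a convex body $C$ define
$$R^*(C)=\inf_\varphi |C|^{-2}\int_C\frac{dx}{\varphi(x)},$$
where $\varphi$ ranges over the normal densities on $\mathbb R^d$.

**Corollary 1.** *Let $d\ge2$, and let $\mathcal H$ be the class of all ellipsoids, or of all convex bodies, contained in $\Omega$. Then*

$$\inf_{T:\Omega\to\mathbb R^{k_d}}\ \sup_{C\in\mathcal H}\ \inf_{\ell\in V}R(C,\ell)\ \ge\ \sup_{C\in\mathcal H}R^*(C). \tag{4}$$

*If $f$ is uniform, equality holds and $V=\mathcal P_2$ attains the infimum.*

Small events force a quadratic structure, whereas remote events call for a statistic that follows the tail of $f$, as in McLeish's work. Multiplying the two meets both requirements at the cost of one parameter.

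**Proposition 2.** *Suppose $f$ is log-concave. Let $T$ have the $k_d+1$ components*

$$f^{1/d},\qquad x_if^{1/d},\qquad x_ix_jf^{1/d}\qquad(1\le i\le j\le d). \tag{5}$$

*For every convex $C\subset\Omega$ with $p(C)>0$ there is a $\theta$ such that*
$$f/f_\theta\le \pi d\,(2ed)^d\,p(C)\quad\text{on }C.$$
*In particular $\inf_\ell R(C,\ell)\le\pi d(2ed)^d$.*

Rigidity tells us exactly when the extra parameter can be saved.

**Proposition 3.** *Let $d\ge2$ and let $f$ be log-concave. The least $k$ for which some family (1) has bounded relative error for all convex events is $k_d$ if*

$$c_0:=\sup_{x,y\in\Omega}\frac{f(x)}{f((x+y)/2)}<\infty, \tag{6}$$

*and is $k_d+1$ otherwise. Condition (6) fails whenever $\Omega$ is unbounded.*

All proofs are in the appendix. Proposition 1 rests on two lemmas, for which we need some terminology.

**Definition 2.** Let $U$ be open and convex in a Euclidean space, $w$ a positive continuous function on $U$, and $V$ a finite-dimensional space of Borel functions containing the constants. Define $R$ by (2) with $(U,w)$ in place of $(\Omega,f)$. Call $V$ *efficient on $(U,w)$ with constant $M$* if $\inf_{\ell\in V}R(C,\ell)\le M$ for all convex bodies $C\subset U$. When $w=1$ we say *efficient on $U$*.

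**Lemma 1.** *(a) Under the hypothesis of Proposition 1, each point of $\Omega$ is the centre of a ball on which $V$ is efficient.*

*(b) Let $V$ be efficient on $(U,w)$ with constant $M$, and let $F_0$ be a non-zero proper linear subspace. For almost every translate $F$ of $F_0$ meeting $U$, $V$ is efficient on $(U\cap F,w)$ with constant $M$.*

Dimensions of function spaces are counted modulo functions that vanish almost everywhere on the domain in question. For an affine subspace (a flat) $F$ meeting $U$, let $K_F$ consist of the members of $V$ that vanish almost everywhere on $F\cap U$.

**Lemma 2.** *Let $V$ be efficient on a bounded set $U\subset\mathbb R^d$, $d\ge1$.*

*(a) $\dim K_H\ge d+1$ for almost every hyperplane $H$ meeting $U$.*

*(b) $\dim V\ge k_d+1$.*

*(c) Call $V$ minimal if it is efficient and equality holds in (b). If $V$ is minimal, so is its restriction to almost every flat of any given positive dimension meeting $U$.*

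Part (a) is where a bound involving an unspecified constant becomes an exact linear relation. By (c), a minimal statistic maps almost every line into a plane. The rest of the proof of Proposition 1 is mostly projective geometry.

## 3 Examples

**Example 3. (Normal distribution)** For the standard normal density, (5) gives the family
$$c\exp\left\{-\tfrac12|x|^2-e^{-|x|^2/(2d)}P(x)\right\},\qquad P\in\mathcal P_2.$$
It has bounded relative error for half-spaces, orthants and all other convex events together. Normal proposals with free mean and covariance have only one parameter fewer. For $d\ge2$, Proposition 3 shows that they fail, and so does every other measurable statistic of the same dimension. A bivariate normal vector needs exactly six parameters.

**Example 4. (Bounded support)** If $f=h^\gamma$ with $h$ positive and concave on a bounded $\Omega$ and $\gamma>0$, then (6) holds with $c_0\le2^\gamma$. This covers Dirichlet densities with all parameters at least one. For the log-concave density $c\exp\{-1/(1-|x|^2)\}$ on the unit ball, (6) fails, so bounded support alone does not save the extra parameter.

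**Example 5. (Ellipses)** Let $C$ be the unit disc. As a function of $P\in\mathcal P_2$, the logarithm of $\int_{\mathbb R^2}e^{-P}\int_Ce^P$ is convex and rotation invariant. To compute $R^*(C)$ we may therefore take $P=\kappa|x|^2$, which gives
$$R^*(C)=\min_{\kappa>0}\frac{e^\kappa-1}{\kappa^2}\approx1.544.$$
All ellipses have this value, by affine invariance. The corresponding relative error, about $0.738\,n^{-1/2}$, is the one McLeish obtained for tail events with a particular statistic. By Corollary 1 it is a lower bound on the worst-case relative error over ellipses for every five-parameter family in the plane. It is the exact minimax value when $f$ is uniform.

## 4 Conclusion

In two or more dimensions, bounded relative error on convex events determines a $k_d$-parameter family up to the choice of one quadratic. For log-concave densities the least number of parameters is $k_d$ or $k_d+1$, according to (6).

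These results concern what an exponential family can achieve, and we make no claim about computing time. The constant in Proposition 2 is not optimized, and $m(\theta)$ need not have a closed form. We have not determined the minimax value when $k>k_d$.

## 5 Appendix

We use repeatedly that $|s|\le e^s+e^{-s}$, and that $R$ is unchanged by affine changes of coordinates and by multiplying $w$ by a constant.

When working on a bounded $U$, fix Borel functions $\tau=(\tau_1,\tau_2,\dots)$, with $\tau_1=1$, that form a basis of $V$. Identify each $\ell\in V$ with its coefficient vector. Let $W_F$ be the smallest linear space containing $\tau(x)$ for almost every $x\in F\cap U$. Then $K_F=W_F^\perp$, and $\dim W_F$ is the dimension of the restriction of $V$ to $F$.

The space $W_F$ is the range of $\int_{F\cap U}\tau\tau^{\mathsf T}/|\tau|^2$, so it depends measurably on $F$. "Almost every flat" refers to the motion-invariant measure. By Fubini's theorem,

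$$\tau(x)\in W_L\quad\text{for almost every }x\in U\text{ and almost every line }L\ni x. \tag{7}$$

**Proof of Lemma 1.** (a) Take a ball $U$ whose concentric dilate $U'$ by the factor $d+1$ has closure in $\Omega$. Then $0<a\le f\le b$ on $U'$ for some $a,b$. By (3), each convex body $C\subset U$ lies in an ellipsoid $E\subset U'$ with $|E|\le d^d|C|$. Hence
$$|C|^{-2}\int_Ue^{-\ell}\int_Ce^\ell\le d^{2d}(b/a)^2R(E,\ell).$$

(b) Use coordinates $(y,t)$ with $y\in F_0$, and fix a full-dimensional polytope $C\subset F_0$ with rational vertices. For $t$ in the open set where $C\times\{t\}\subset U$, put $p_t=\int_Cw(y,t)\,dy$. Let $\rho(t)$ be the infimum over $\ell$ of $R(C\times\{t\},\ell)$, computed in the slice. The sets $\{\rho<c\}$ are projections of Borel sets, so $\rho$ is Lebesgue measurable.

For any closed cube $I$ of such $t$, the Cauchy–Schwarz inequality gives
$$\int_Ip_t\sqrt{\rho(t)}\,dt\le\inf_\ell\sqrt{R(C\times I,\ell)}\int_Ip_t\,dt\le\sqrt M\int_Ip_t\,dt.$$
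So $\rho\le M$ almost everywhere. There are countably many such polytopes, and they approximate every convex body in the slice from outside. ∎

**Proof of Lemma 2.** We need the following topological fact.

*If $\kappa$ maps a box $Z\subset\mathbb R^{d+1}$ continuously into a Euclidean space of dimension at most $d$, some path joining two opposite faces of $Z$ has $\kappa$-image of diameter at most one.*

To see this, cover $\kappa(Z)$ by open sets of diameter at most one, with no point in more than $d+1$ of them. The components of their preimages form an open cover of $Z$ with the same multiplicity bound. Lebesgue's covering theorem (Hurewicz and Wallman, 1941) says that a finite open cover of $Z$ in which no set meets two opposite faces has a point in $d+2$ sets. So some component meets two opposite faces, and it is path connected.

(a) Fix a direction and write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Extend $\tau$ by zero outside $U$. Almost every $t$ is a Lebesgue point of the $L^1$-valued map $t\mapsto\arctan\tau(\cdot,t)$, taken componentwise. Suppose $t=0$ is one and $H=\{t=0\}$ meets $U$. Then

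$$\tau(y,\varepsilon u)\to\tau(y,0)\quad\text{in measure on bounded sets of }(y,u),\text{ as }\varepsilon\downarrow0. \tag{8}$$

Since $V$ is finite-dimensional, there is a convex body $B$ of $H\cap U$ such that every member of $V$ vanishing almost everywhere on $B$ lies in $K_H$. When $d=1$, $B$ is a point and $|B|=1$. Write $V=K_H\oplus K'$, and suppose for a contradiction that $\dim K_H\le d$.

*Step 1: a box of slabs.* Fix an integer $N>576e^2M$. For $z=(a,b)$ in $Z=[0,\Lambda]^d\times[1,4^N]$, put
$$S_z=\{(y,u):y\in B,\ |u-a\cdot(y,1)|\le b\},\qquad |S_z|=2b|B|.$$
Choose $\Lambda$ so large that $|S_z\cap S_{z'}|\le|B|/(2N)$ whenever $a$ and $a'$ differ by at least $\Lambda/N$ in some coordinate.

Every path joining opposite faces of $Z$ contains points $z_1,\dots,z_N$ for which the disjoint sets $A_i=S_{z_i}\setminus\bigcup_{j<i}S_{z_j}$ satisfy

$$|A_i|\ge\tfrac23|S_{z_i}|. \tag{9}$$

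Indeed, if the path crosses the range of $b$, take points with $b=4^i$. Otherwise take points where the coordinate it crosses equals $i\Lambda/N$.

*Step 2: a continuous choice of tilts.* Let $\Sigma$ be the product of $B$ with a compact interval, large enough to contain all the slabs with their thickness doubled. Write $\ell^\varepsilon(y,u)=\ell(y,\varepsilon u)$. For small $\varepsilon$ the map $(y,u)\mapsto(y,\varepsilon u)$ takes $\Sigma$ into $U$. Applying efficiency to the doubled slab at $z_0$ and adding a constant, we find $\ell$ such that

$$\int_\Sigma e^{-\ell^\varepsilon}\le1,\qquad\int_{S_z}e^{\ell^\varepsilon}\le9M|S_z|^2 \tag{10}$$

for all $z$ near $z_0$. Both conditions are convex in $\ell$. A partition of unity therefore gives a continuous map $z\mapsto\ell_z$, depending on $\varepsilon$, such that $\ell_z$ satisfies (10) for each $z\in Z$. By the topological fact, there is a path $\Gamma_\varepsilon$ joining opposite faces on which the $K_H$-component of $\ell_z$ varies by at most one.

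*Step 3: the diameter of $\{\ell_z:z\in\Gamma_\varepsilon\}$ stays bounded as $\varepsilon\downarrow0$.* Divide $Z$, independently of $\varepsilon$, into finitely many closed boxes so small that the slabs indexed by any one box contain a common slab $S'$ over $B$ of thickness one. For $z,z'$ in the same box, (10) bounds $\int_{S'}|\ell_z^\varepsilon-\ell_{z'}^\varepsilon|$ uniformly in $\varepsilon$.

Suppose $\|\ell_z-\ell_{z'}\|\to\infty$ along a sequence $\varepsilon\downarrow0$, with $z,z'\in\Gamma_\varepsilon$ in one fixed box. A subsequence of the normalized differences converges to a unit vector $\xi$. Their $K_H$-components tend to zero, so $\xi\in K'$. The rescaled normalized differences tend to zero in $L^1(S')$, and by (8) they tend to $\xi(y,0)$ in measure. So $\xi$ vanishes almost everywhere on $B$, and $\xi\in K_H$, a contradiction.

The connected set $\{\ell_z:z\in\Gamma_\varepsilon\}$ is thus a union of a fixed number of compact sets of bounded diameter, which proves the claim.

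*Step 4: the contradiction.* Take $z_1,\dots,z_N\in\Gamma_\varepsilon$ satisfying (9). Put $q_i=\exp(-\ell_{z_i}^\varepsilon)$ and $c_i(y)=(\ell_{z_i}-\ell_{z_1})(y,0)$. By Step 3 and (8), for small $\varepsilon$ there is a set $G\subset\Sigma$ with $|\Sigma\setminus G|\le|B|/3$ on which

$$e^{-1}\le e^{c_i(y)}q_i/q_1\le e\qquad(i=1,\dots,N). \tag{11}$$

By (9), $|A_i\cap G|\ge|S_{z_i}|/2$.

Let $\sigma_i(y)$ be the fraction of the $q_1$-mass of the vertical section $G_y$ that lies in $A_i$, or zero if that mass is zero. Since $\sum_i\sigma_i\le1$, some $i$ has $\int_B\sigma_i\le|B|/N$. For this $i$ the set $\{\sigma_i>4/N\}$ has measure at most $|B|/4$. Remove the vertical lines over it from $A_i\cap G$. What remains is a set $A$ with $|A|\ge|S_{z_i}|/4$.

By (11), $\int_{A_y}q_i\,du\le(4e^2/N)\int_{G_y}q_i\,du$ for almost every $y$, so $\int_Aq_i\le4e^2/N$. Now Cauchy–Schwarz and (10) give
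$$\frac{|S_{z_i}|^2}{16}\le\int_Aq_i\int_A\frac1{q_i}\le\frac{36e^2M}{N}|S_{z_i}|^2,$$
contrary to the choice of $N$.

(b) and (c). For almost every $H$ we have $\dim W_H\ge\binom{d+1}2$. This is trivial for $d=1$, and follows from Lemma 1(b) and induction otherwise. By (a),
$$\dim V=\dim W_H+\dim K_H\ge\binom{d+1}2+d+1=k_d+1.$$
Equality forces the restriction to almost every hyperplane to be minimal. Iterating and applying Fubini's theorem gives (c). ∎

**Lemma 3.** *If $V$ is minimal on $U$, no non-zero member of $V$ vanishes on a set of positive measure.*

**Proof.** Suppose $\ell_0\ne0$ vanishes on a set $Y$ with $|Y|>0$.

First let $d=1$. On $Y$ the space $V$ is spanned by $1$ and a single function $g$. Near a density point of $Y$, choose $2N$ disjoint intervals $I_i$ of common length $h$ with $|I_i\cap Y|\ge h/2$. Choose $\ell_i$ with $R(I_i,\ell_i)\le2M$, normalized so that $\ell_i=-\theta_ig$ on $Y$. Replacing $g$ by $-g$ if necessary, we have $\theta_i\ge0$ for $N$ indices.

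Among these indices take $i$ for which a median $\mu_i$ of $g$ on $I_i\cap Y$ is least. Then
$$\int_Ue^{-\ell_i}\ge\frac{Nh}4e^{\theta_i\mu_i},\qquad\int_{I_i}e^{\ell_i}\ge\frac h4e^{-\theta_i\mu_i}.$$
So $2M\ge N/16$, which is false for large $N$.

Now let $d\ge2$. Through any $x\in U$, a set of lines of positive measure meets $Y$ in positive length. For almost every $x$ we can choose such a line $L$ on which $V$ is minimal and for which (7) holds. The case $d=1$ gives $\ell_0\in K_L$, so $\ell_0(x)=0$. Thus $\ell_0=0$ almost everywhere, a contradiction. ∎

**Lemma 4.** *Let $V$ be minimal on $U\subset\mathbb R^2$. For almost every line $H$ meeting $U$, every non-empty open subset of $U$ contains a disc on which $K_H=\phi\,\mathcal P_1$, where $\phi$ is measurable and non-zero almost everywhere.*

**Proof.** By Lemma 2(c) and (7), almost every $H$ has the following properties. First, $\dim K_H=3$. Second, for almost every line $L$ crossing $H$ at a point $x\in U$, we have $\dim W_L=3$ and $0\ne\tau(x)\in W_L\cap W_H$.

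Let $g=(g_0,g_1,g_2)$ be a basis of $K_H$. Then $g=J\tau$ for a linear map $J$ with kernel $W_H$. So on almost every such $L$, the values of $g$ lie almost everywhere in the space $E_L=JW_L$, which has dimension at most two.

Shrink the given open set to a disc $U_0$ on one side of $H$. Choose a line $L_0$ crossing $H$ in $U$, and three distinct points $p_1,p_2,p_3\in L_0\cap U$ on the other side of $H$. By (7), Lemma 3 and Fubini's theorem, almost every choice has these properties:

* The vectors $g(p_i)$ are pairwise independent and lie in the plane $E_{L_0}$.
* For almost every line $L$ through $p_i$ crossing $H$ in $U$, we have $\dim E_L\le2$ and $g(p_i)\in E_L$.

By convexity, every line joining $p_i$ to $U_0$ crosses $H$ in $U$. Shrink $U_0$ again so that it misses $L_0$.

Change the basis $g$ so that $g(p_1),g(p_2),g(p_3)$ are non-zero multiples of $(0,1,0)$, $(0,0,1)$ and $(0,1,-1)$. Choose a basis $(h_0,h_1,h_2)$ of $\mathcal P_1$ with the same property. Then $u=h_1/h_0$ and $v=h_2/h_0$ are smooth coordinates on $U_0$. The level sets of $v$, $u$ and $u+v$ lie on lines through $p_1$, $p_2$ and $p_3$ respectively.

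On almost every such line, the second property makes $g_2/g_0$, $g_1/g_0$ and $(g_1+g_2)/g_0$, respectively, constant almost everywhere. Hence there are measurable functions $\alpha,\beta,\gamma$ such that, almost everywhere on $U_0$,
$$g_1/g_0=\alpha(u),\qquad g_2/g_0=\beta(v),\qquad\alpha(u)+\beta(v)=\gamma(u+v).$$

The last identity is Pexider's equation. On a small coordinate square it gives, for almost every small $s$,
$$\alpha(u+s)-\alpha(u)=\beta(v+s)-\beta(v)\quad\text{for almost every }(u,v).$$
Both sides therefore equal a constant $c(s)$. Translation is continuous in measure, so this holds for every small $s$, and $c$ is continuous. It is also additive, hence linear. It follows that $\alpha$ and $\beta$ are affine almost everywhere on the sides of the square. On a disc inside the square, then, $K_H\subset(g_0/h_0)\mathcal P_1$. By Lemma 3 both spaces have dimension three there. ∎

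**Lemma 5.** *If $Q$ is a non-zero quadratic and $\mathcal P_2/Q$ is efficient on a bounded $U$, then $Q$ has no zero in $U$.*

**Proof.** If $Q$ changes sign in $U$, it has a zero $x_0\in U$ with $\nabla Q(x_0)\ne0$. Integrability of $e^{-P/Q}$ then forces $P(x_0)=0$. So the proper subspace $\{P/Q:P(x_0)=0\}$, which contains the constants, is efficient. This contradicts Lemma 2(b).

Otherwise we may assume $Q\ge0$ on $U$. If $Q(x_0)=0$, then $Q=O(\varepsilon^2)$ on the ball $B_\varepsilon$ of radius $\varepsilon$ about $x_0$. Choose $\ell=P/Q$ with
$$\int_Ue^{-\ell}=|B_\varepsilon|,\qquad\int_{B_\varepsilon}e^\ell\le2M|B_\varepsilon|.$$
The mean of $|\ell|$ over $B_\varepsilon$ is at most $2M+1$, so the mean of $|P|$ is $O(\varepsilon^2)$. The coefficients of $P$ therefore stay bounded as $\varepsilon\downarrow0$. Then $\ell$ stays bounded on a fixed closed ball where $Q>0$, which contradicts $\int_Ue^{-\ell}\to0$. ∎

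**Proof of Proposition 1.** The bound $k\ge k_d$ follows from Lemmas 1(a) and 2(b). We next show that if $V$ is minimal on a bounded $U\subset\mathbb R^d$ with $d\ge2$, then $V=\mathcal P_2/Q$ on $U$.

In any dimension, such a $Q$ is unique up to a scalar. Indeed, if $\mathcal P_2/Q=\mathcal P_2/Q'$, multiplication by $Q'/Q$ preserves the finite-dimensional space $\mathcal P_2$. So this rational function satisfies a polynomial equation with constant coefficients, and is constant.

*Step 1: $d=2$, on some disc.* Choose lines $H_1,H_2,H_3$ that cross pairwise at points $x_{ij}\in U$, and write $K_i=K_{H_i}$. For almost every choice, Lemma 4 applies to each line and the following hold.

(i) $K_i\cap K_j\ne0$. By (7), these three-dimensional spaces both lie in the five-dimensional space $\tau(x_{ij})^\perp$.

(ii) The $K_i$ are distinct, and $K_1\cap K_2\not\subset K_3$. By Lemma 3, a given non-zero function lies in $K_H$ only for a null set of lines $H$.

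(iii) $K_3\not\subset K_1+K_2$. Members of $K_1+K_2$ vanish at $x_{12}$, whereas a given non-zero member of $K_3$ is non-zero almost everywhere.

Three applications of Lemma 4 give a disc $U_0$ on which $K_i=\phi_i\mathcal P_1$ for each $i$. By Lemma 3, restriction to $U_0$ is injective on $V$. We regard members of $\mathcal P_1$ as linear forms in three homogeneous variables and use unique factorization.

By (i), $\phi_j=\phi_1a_j/b_j$ for $j=2,3$, with non-zero $a_j,b_j\in\mathcal P_1$. By (ii), $a_j$ and $b_j$ are not proportional. It follows that $K_1\cap K_j$ is spanned by $\phi_1a_j$. By (ii) again, $a_2$ and $a_3$ are not proportional.

Since $K_2\cap K_3\ne0$, we have $a_2b_3h=a_3b_2h'$ for some non-zero $h,h'\in\mathcal P_1$. The factor $a_2$ must be proportional to $h'$, and then $b_3$ must be proportional to $b_2$. With $\psi=\phi_1/b_2$ this gives
$$K_1=\psi b_2\mathcal P_1,\qquad K_2=\psi a_2\mathcal P_1,\qquad K_3=\psi a_3\mathcal P_1.$$
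By (iii), $b_2,a_2,a_3$ form a basis of $\mathcal P_1$. So $K_1+K_2+K_3=\psi\mathcal P_2$, which has dimension six and is all of $V$. Thus $\tau=\psi\nu$ almost everywhere on $U_0$, where the components of $\nu$ form a basis of $\mathcal P_2$.

*Step 2: $d=2$, on all of $U$.* For almost every line $L$ meeting $U_0$, the space $W_L$ contains $\operatorname{span}\nu(L)$. Both have dimension three, so they are equal.

If $L\ne L'$ meet at $x$, the quadratics vanishing on both lines form a one-dimensional space. Hence $\operatorname{span}\nu(L)\cap\operatorname{span}\nu(L')=\mathbb R\nu(x)$. Applying (7) to two lines joining $x$ to $U_0$ gives $\tau(x)\in\mathbb R\nu(x)$ for almost every $x\in U$. Since $\tau_1=1$, we obtain $\tau=\nu/\nu_1$, as required.

*Step 3: $d\ge3$.* By Lemma 2(c) and Step 2, $V$ restricts to a space $\mathcal P_2/Q_F$ on almost every plane $F$, and so also on almost every line $F$. By Lemma 5, $Q_F$ has no zero in $F\cap U$.

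Choose $x_0\in U$ so that this holds for almost all planes and lines through $x_0$, and normalize by $Q_F(x_0)=1$. Define $Q(x)=Q_L(x)$, where $L$ joins $x_0$ to $x$. This function is measurable because $Q_L$ is the unique solution of conditions that are Borel in $(L,Q_L)$. By uniqueness and polar coordinates, $Q=Q_F$ almost everywhere on almost every plane $F$ through $x_0$. Hence $Q\tau$ agrees almost everywhere with a vector of quadratics on almost every such plane, and therefore on almost every line meeting $U$.

Choose $d$ independent directions in each of which this holds for almost every line. Lagrange interpolation in these directions successively shows that $Q\tau$ is almost everywhere a polynomial map, first on small parallelepipeds and then on $U$. Its degree is at most two, since this is so on almost every line. In particular $Q=Q\tau_1\in\mathcal P_2$ and $V\subset\mathcal P_2/Q$. The dimensions agree, so equality holds.

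*Step 4: from balls to $\Omega$.* If $k=k_d$, then $V$ is minimal on each ball supplied by Lemma 1(a), with basis $\tau=(1,T)$. On each ball $\tau$ is almost everywhere a rational map of the form just found. The rational maps for overlapping balls coincide, so by connectedness $V=\mathcal P_2/Q$ on $\Omega$ for a single $Q$. By Lemma 5, $Q$ has no zero in $\Omega$, and we take it positive. ∎

**Lemma 6.** *Let $U_j\subset\mathbb R^d$ be open convex sets that eventually contain each compact set. Suppose that weights $w_j$ converge to a positive continuous $w$, and quadratics $Q_j$ converge to $1$, locally uniformly. Let $C$ be a convex body, and suppose $R(C,P_j/Q_j)\le M$ on $(U_j,w_j)$ for some $P_j\in\mathcal P_2$. Then there is $P\in\mathcal P_2$ with*
$$\int_{\mathbb R^d}e^{-P}w\le1,\qquad\int_Ce^Pw\le M\Big(\int_Cw\Big)^2.$$

**Proof.** Add a multiple of $Q_j$ to $P_j$ so that $\int_{U_j}e^{-P_j/Q_j}w_j=1$. Then $P_j/Q_j$ is bounded in $L^1(C)$, and so is $P_j$. Take a convergent subsequence and apply Fatou's lemma. ∎

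**Proof of Corollary 1.** Suppose a statistic of dimension $k_d$ has $\sup_{C\in\mathcal H}\inf_\ell R(C,\ell)<M<\infty$. By Proposition 1, $V=\mathcal P_2/Q$. Fix $C\in\mathcal H$ and $x_0\in\Omega$, and scale $Q$ so that $Q(x_0)=1$.

For small $\varepsilon$ the sets $x_0+\varepsilon C$ belong to $\mathcal H$. Apply Lemma 6 in the coordinates $(x-x_0)/\varepsilon$, with weights $f/f(x_0)\to1$. The resulting $e^{-P}$ has integral at most one, so it is a normal density multiplied by a constant at most one. Hence $R^*(C)\le M$, which proves (4).

If $f$ is uniform and $\varphi$ is normal, then $-\ln\varphi\in\mathcal P_2$ and $R(C,-\ln\varphi)\le|C|^{-2}\int_C1/\varphi$. This gives equality. ∎

**Proof of Proposition 2.** Extend $f$ upper semicontinuously to $\overline\Omega$ and replace $C$ by its closure. This does not change $p=p(C)$. Now $f$ attains its maximum $\lambda$ over $C$ at some point $x_0$. The set
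$$A=\{x\in C:f(x)\ge\lambda e^{-d}\}$$
is a convex body with $|A|\le e^dp/\lambda$. By (3) it lies in an ellipsoid $E$ with $|E|\le d^d|A|$. Use the Euclidean norm with unit ball $E-E$, whose volume $v$ is at most $(2d)^d|A|$. Put
$$r=\|x-x_0\|,\qquad s=(f/\lambda)^{1/d},\qquad\ell=\tfrac d2\,s\,(1+r^2).$$
Then $\ell=-\theta\cdot T$ for some $\theta$.

We have $r\le1$ on $A$. Concavity of $\ln f$ along rays from $x_0$ therefore gives $s\le e^{-r}$ at points of $C$ with $r>1$. Also $s\le1$ on $C$, and $(1+r^2)e^{-r}\le1$. So $\ell\le d$ on $C$.

At any point of $\Omega$, maximizing over $s>0$ gives
$$fe^{-\ell}=\lambda s^de^{-ds(1+r^2)/2}\le\lambda e^{-d}\Big(\frac2{1+r^2}\Big)^d.$$
Since $2r/(1+r^2)\le1$,
$$m(\theta)\le\lambda e^{-d}\,v\,d\int_0^\infty\Big(\frac{2r}{1+r^2}\Big)^d\frac{dr}r\le\pi d\,\lambda e^{-d}v\le\pi d(2d)^dp.$$
Hence $f/f_\theta=m(\theta)e^\ell\le\pi d(2ed)^dp$ on $C$. ∎

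**Proof of Proposition 3.** By Propositions 1 and 2, the least $k$ is $k_d$ or $k_d+1$.

*Suppose (6) holds.* Integrating $f$ over $(x+\Omega)/2$ gives $1\ge2^{-d}|\Omega|f(x)/c_0$, so the open convex set $\Omega$ is bounded. Given a convex $C\subset\Omega$ with $p(C)>0$, take $x_0$ and $r$ as in (3), and let $v=|\{r<1\}|$. Integrating over $\{r<1/2\}$ gives
$$p(C)\ge2^{-d}vf(x_0)/c_0.$$

From any $x\in\Omega$, halving the distance to $x_0$ a total of $\lceil\log_2(1+r)\rceil$ times reaches $\{r<1\}$. The point reached and its reflection in $x_0$ both lie in $\Omega$ and have midpoint $x_0$. Repeated use of (6) gives
$$f(x)\le c_0^2(1+r)^{\log_2c_0}f(x_0).$$
So $\int_\Omega e^{-r^2}f\le c\,vf(x_0)$, where $c$ depends only on $d$ and $c_0$. Since $r^2\le d^2$ on $C$, we obtain $R(C,r^2)\le2^dc_0c\,e^{d^2}$. Thus $V=\mathcal P_2$ has bounded relative error.

*Suppose (6) fails* and some family with $k=k_d$ has bounded relative error. By Proposition 1, $V=\mathcal P_2/Q$ with $Q>0$ on $\Omega$. By Lemma 1(b), $V$ is efficient on $(\Omega\cap L,f)$, with a common constant $M$, for a dense set of lines $L$.

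Put $\psi=-\ln f$. By continuity we can find $x,y\in\Omega$ on such a line with $\Delta=\psi((x+y)/2)-\psi(x)$ as large as we please. Parametrize the line so that $x$ and $y$ correspond to $t=0$ and $t=2$. On $[1,2]$ the right derivative $\psi'$ is non-decreasing, bounded and at least $\Delta$.

Given $N$, take $\Delta>2N(N+1)$. Set $t_0=1$ and $t_{i+1}=t_i+2N/\psi'(t_i)$, and stop at the first $i$ with
$$\psi'(t_{i+1})\le(1+1/N)\psi'(t_i).$$
Until then the steps shrink geometrically, with total length at most $2N(N+1)/\Delta<1$. So the points stay in $[1,2]$, and the procedure stops because $\psi'$ is bounded there.

Rescale the final interval $[t_i,t_{i+1}]$ to $-N\le u\le N$. In this coordinate the slope of $\psi$ lies between $1$ and $1+1/N$. As $N\to\infty$, the restrictions of $f$, normalized to equal one at $u=0$, therefore converge locally uniformly to $e^{-u}$.

Along a subsequence, scalar multiples of the restrictions of $Q$ converge to a non-zero quadratic $Q_\infty$. Now $Q_\infty(a+u)/Q_\infty(a)\to1$ locally uniformly as $a\to\infty$. Move the origin to $a_N$, with $a_N\to\infty$ sufficiently slowly, and normalize again. The denominators then converge to $1$, while the weights still converge to $e^{-u}$.

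For each $b\ge1$, Lemma 6 with $C=[0,b]$ gives a quadratic $P_b$ in one variable such that
$$\int_{-\infty}^\infty e^{-u-P_b(u)}du\le1,\qquad\int_0^be^{-u+P_b(u)}du\le2M.$$
These quadratics are bounded in $L^1[0,1]$. By Fatou's lemma, a limit $P$ along a sequence $b\to\infty$ satisfies
$$\int_{-\infty}^\infty e^{-u-P(u)}du\le1,\qquad\int_0^\infty e^{-u+P(u)}du\le2M.$$
The first inequality requires the coefficient of $u^2$ in $P$ to be positive, and the second excludes this. So $k_d$ parameters do not suffice. ∎
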